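\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE \bf Sampling capacity of multi-layer barrier function-based super-twisting controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how fast a perturbation may vary before a sampled super-twisting controller with nested barrier functions loses each of its layers. The plant is a perturbed integrator started at rest, with exact measurements and no limit on the gains or the input. The discretisations covered include the explicit Euler and eigenvalue-matching schemes. As the sampling period $h$ tends to zero, the largest rate tolerated in the worst case is asymptotic to $Ch^{-2p/(p+1)}$ for \emph{every} layer, where $p$ is the order of the pole of the barrier. The constant $C$ is explicit and involves no width other than the innermost one. The outer layers thus add nothing to leading order. With the Euler scheme they add nothing for any $h$: once the inner layer can be left, the worst-case excursion is infinite. A remedy is to clip the inner barrier at a fixed level and to apply deadbeat action to the excess. For small enough $h$, this gives an explicit bound after a fixed time, for every initial state and every unknown rate. It also raises the tolerated rate of all layers to order $h^{-2}$, with leading constants that cannot be improved by any controller using the same law below the clipping level.
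\end{abstract}

\section{INTRODUCTION}
Barrier function-based adaptation allows a sliding mode controller to keep its sliding variable in a prescribed set without knowing the size of the perturbation \cite{obeid18}. The idea has been carried over to the super-twisting algorithm \cite{obeid20}. In both cases the guarantee comes from a gain with a pole at the boundary of the set.

A sampled controller can step over that pole. Ovalle et al.\ \cite{ovalle} showed that no sampled controller confines the state against perturbations of arbitrary size, and gave a sufficient sampling condition for a first-order barrier law. Sufficient conditions are also known for sampled funnel control \cite{lanza} and for Euler discretisations of funnel-controlled dynamics \cite{berger}. These works do not treat the super-twisting controller, whose integrator can carry the state into the barrier at speed.

Vi\'e et al.\ \cite{vie25} proposed to surround the barrier with wider ones, so that a trajectory which escapes from one layer is caught by the next. Their simulations use the Euler scheme. In \cite{vie26b} the layers are interpreted as levels of graceful degradation, and are implemented with the eigenvalue-matching scheme of \cite{koch}, following \cite{vie26a}. (The text of \cite{vie26a} was not available; the schemes treated here are those defined in Section~\ref{sec:problem}.) In \cite{vie25,vie26b} the benefit of the outer layers under sampling is supported by simulation.

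This raises a quantitative question: \emph{how much additional perturbation rate does each layer withstand?} Call the largest rate for which a layer is never left its \emph{capacity}. The contributions of this paper, for a perturbed integrator started at rest, are the following.
\begin{itemize}
\item The exact asymptotic capacity of every layer as the sampling period $h$ tends to zero (Proposition~\ref{prop:main}). It is the same for all layers, and for the Euler and matching schemes. For the gains of \cite{vie25} with exponent $\alpha=\frac12$ and innermost width $\epsilon_1$, it is approximately $0.96\,\epsilon_1^{1/5}h^{-6/5}$. For small $h$, inserting an inner barrier then \emph{lowers} the capacity of the outer one. The formula appears to be new even for a single barrier.
\item An exact dichotomy for the Euler scheme, valid for every $h$ and every outer law (Proposition~\ref{prop:euler}). Either the inner layer is never left, or no bound holds uniformly over the perturbations.
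\item A clipped barrier law that gives all layers capacities of order $h^{-2}$. Their leading constants are simultaneously optimal among all controllers that agree with it below the clipping level (Corollary~\ref{cor:opt}).
\end{itemize}

Section~\ref{sec:problem} defines the sampled loop. Section~\ref{sec:capacity} computes the capacity of the nested barriers, and Section~\ref{sec:design} develops the optimal outer layer. Section~\ref{sec:example} evaluates the formulas, and Section~\ref{sec:conclusions} concludes.

\section{PROBLEM FORMULATION}\label{sec:problem}
Consider the scalar plant
\begin{equation}
\dot s=u+d(t).
\end{equation}
A perturbation $d$ is \emph{admissible} if it is Lipschitz with constant $\Delta$. The controller does not know $\Delta$. Write $\lfloor s\rceil^a=|s|^a\sgn(s)$ and $x_+=\max\{x,0\}$, and let $\sat_r$ be the projection onto $[-r,r]$.

Fix $\alpha,p,\beta>0$ and widths $0=\epsilon_0<\epsilon_1<\dots<\epsilon_N$. The continuous-time controller is $u=-f(s)+v$, $\dot v=-g(s)$, where $f=k_1\lfloor s\rceil^\alpha$, $g=k_2\lfloor s\rceil^0$ and
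\begin{equation}\label{eq:gains}
k_1=\frac{|s|}{(\epsilon_i-|s|)^p},\quad k_2=\beta k_1^2\quad\text{for }\epsilon_{i-1}\le|s|<\epsilon_i .
\end{equation}
The choice in \cite{vie25} is $p=\alpha+1$, $\beta=1$. The dynamic adaptation that starts there once the last layer has been left plays no role below. Throughout, $\epsilon=\epsilon_1$, and the set $|s|<\epsilon$ is the \emph{inner layer}.

Let $s_k=s(kh)$. The input is held on $[kh,(k+1)h)$ at the value given by
\begin{equation}\label{eq:law}
u_k=-F(s_k)+v_k,\qquad v_{k+1}=v_k-hG(s_k).
\end{equation}
With $A=hf(s)/s$ and $B=h^2g(s)/s$, both extended by zero at $s=0$, the discretisation is described by
\begin{equation}\label{eq:FG}
hF(s)=s\,\Psi_1(A,B),\qquad h^2G(s)=s\,\Psi_2(A,B).
\end{equation}
\begin{assum}\label{as:psi}
The functions $\Psi_1,\Psi_2$ are independent of $h$, continuous on $[0,\infty)^2$ and analytic near the origin, where
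\[
\Psi_1=A+O(A^2+B),\qquad \Psi_2=B\big(1+O(A+B)\big).
\]
\end{assum}

The Euler scheme is $\Psi_1=A$, $\Psi_2=B$, that is, $F=f$ and $G=g$. The matching approach of \cite{koch} gives
\[
\Psi_1=2-e^{\lambda_1}-e^{\lambda_2},\qquad \Psi_2=(1-e^{\lambda_1})(1-e^{\lambda_2}),
\]
where $\lambda_1,\lambda_2$ are the roots of $\lambda^2+A\lambda+B$. These expressions are symmetric in the roots and hence entire in $(A,B)$, and they satisfy Assumption~\ref{as:psi}. Replacing $e^\lambda$ by $1/(1-\lambda)$ gives a third example. Under Assumption~\ref{as:psi}, $F$ and $G$ are odd and continuous on the inner layer.

Let $\bar d_k$ be the mean of $d$ on $[kh,(k+1)h]$. Set $\phi_k=v_k+\bar d_k$ and $\delta_k=(\bar d_{k+1}-\bar d_k)/h$, so that $|\delta_k|\le\Delta$. The samples obey exactly
\begin{subequations}\label{eq:loop}
\begin{align}
s_{k+1}&=s_k+h\big(\phi_k-F(s_k)\big),\\
\phi_{k+1}&=\phi_k+h\big(\delta_k-G(s_k)\big).
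\end{align}
\end{subequations}
Between samples, $s(t)$ differs from the linear interpolant of the $s_k$ by at most $\Delta h^2/8$.

The loop starts \emph{at rest} if $s(0)=0$ and $v_0=-d(0)$, which gives $|\phi_0|\le h\Delta/2$. The \emph{capacity} $\Delta_i(h)$ of layer $i$ is the supremum of those $\Delta$ for which every admissible perturbation, applied at rest, yields $|s_k|<\epsilon_i$ for all $k$. Clearly $\Delta_1\le\dots\le\Delta_N$.

\section{Capacity of the nested barriers}\label{sec:capacity}
The main result is that these $N$ numbers share one asymptotic expression.

\begin{prop}\label{prop:main}
Consider \eqref{eq:gains}--\eqref{eq:FG} under Assumption~\ref{as:psi}, with fixed widths and parameters. For every $i=1,\dots,N$,
\begin{equation}\label{eq:main}
\lim_{h\to0}h^{\frac{2p}{p+1}}\Delta_i(h)=D_0\,\big(p\,\epsilon_1^{1+\alpha}\big)^{\frac{2}{p+1}},
\end{equation}
where
\[
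D_0=\Big(1+\frac1p\Big)^2\min\Big\{\frac1{4\epsilon_1},\ \frac{\beta}{\epsilon_1^{2\alpha}}\Big\}.
\]
\end{prop}

The proof occupies the rest of this section. Below the threshold an invariant set is constructed. Above it, a perturbation places one sample very close to the inner pole, and the controller's own response throws the state across all the layers.

\subsection{Scaling near the barrier}
Define
\[
w=(p\epsilon^{1+\alpha}h)^{\frac1{p+1}},\qquad m=1+\frac1p,\qquad c=\beta\epsilon^{-2\alpha},
\]
so that $D_0=m^2\min\{1/(4\epsilon),c\}$. Introduce
\[
z=\frac{h\phi}{w},\quad q=\frac{h^2\delta}{w^2},\quad a=\frac{hF}{w},\quad b=\frac{h^2G}{w^2},\quad D=\frac{h^2\Delta}{w^2}.
\]
Then $|q_k|\le D$, and \eqref{eq:loop} becomes
\begin{subequations}\label{eq:scaled}
\begin{align}
s_{k+1}&=s_k+w\big(z_k-a(s_k)\big),\label{eq:scaled1}\\
z_{k+1}&=z_k+w\big(q_k-b(s_k)\big).
\end{align}
\end{subequations}
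Proposition~\ref{prop:main} states that the critical value of $D$ tends to $D_0$. In what follows $D$ is fixed, and $o(\cdot)$ and $O(\cdot)$ refer to $h\to0$.

For $\mu>0$ let $I_\mu=\{|s|\le\epsilon-\mu w\}$, and put
\[
\bar a(s)=\frac{\sgn(s)}{p}\Big(\frac{w}{\epsilon-|s|}\Big)^p .
\]
For fixed $\mu$, uniformly on $I_\mu$,
\begin{equation}\label{eq:ab}
a=\bar a+o(1),\qquad b=c\lfloor\bar a\rceil^2+o(1).
\end{equation}
Indeed, $A=O(w)$ and $B=O(w^2)$ on $I_\mu$, so Assumption~\ref{as:psi} gives
\[
a=|s/\epsilon|^{1+\alpha}\bar a+O(w),\qquad b=c\,|s/\epsilon|^2\lfloor\bar a\rceil^2+O(w).
\]
Moreover, $\bar a$ is bounded on $I_\mu$, and
\begin{equation}\label{eq:alt}
\text{either }\ \epsilon-|s|\le\sqrt w\ \text{ or }\ |\bar a(s)|\le w^{p/2}/p .
\end{equation}
This proves \eqref{eq:ab}. For $s=\epsilon-wx$, with $x$ in a compact subset of $(0,\infty)$, one also has $\partial_xA=O(w)$ and $\partial_xB=O(w^2)$. Hence, on such subsets,
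\begin{equation}\label{eq:C1}
a(\epsilon-wx)\to x^{-p}/p\quad\text{in }C^1 .
\end{equation}

In the coordinate $x$, equation \eqref{eq:scaled1} is close to $x\mapsto x+x^{-p}/p-z$. The minimum of $x+x^{-p}/p$ is $m$, attained at $x=1$. The barrier can therefore be crossed when $z$ exceeds $m$. The two terms of $D_0$ correspond to two ways of getting there: a run-up across the whole layer, and a slow ramp that presses the state against the barrier.

\subsection{Operation inside the barrier}
\begin{lem}\label{lem:inv}
Let $0<D<D_0$. For all sufficiently small $h$, every admissible perturbation applied at rest gives $|s(t)|<\epsilon$ for all $t\ge0$.
\end{lem}
\begin{proof}
Choose $\theta\in(0,m)$ with $\theta^2>4\epsilon D$ and $c\theta^2>D$. Set $\mu=(m-\theta)/2$ and $K=\mu^{-p}/p$, so that $|\bar a|\le K$ on $I_\mu$. Choose a continuous function $\omega>D$ on $[-\epsilon,\epsilon]$ with
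\[
\omega(\epsilon)=2c\theta^2,\qquad \omega(-\epsilon)\ge cK\theta,\qquad 2\int_{-\epsilon}^{\epsilon}\omega<\theta^2 .
\]
This is possible because $\omega$ may be close to $D$ except near the endpoints. Define
\[
Z(s)=\Big(\theta^2-2\int_s^\epsilon\omega\Big)^{1/2}.
\]
Then $Z$ is $C^1$ and independent of $h$, with $0<Z\le\theta$ and $ZZ'=\omega$. Also $Z'(\epsilon)=2c\theta$ and $Z'(-\epsilon)\ge cK$.

Let $Q(s,y)=D-c\lfloor y\rceil^2-Z'(s)\big(Z(s)-y\big)$. For $|s|\le\epsilon$ and $0\le y\le K$,
\begin{align*}
Q(s,0)&=D-\omega(s)<0,\\
Q(\epsilon,y)&=D-c\theta^2-c(y-\theta)^2<0,\\
Q(-\epsilon,-y)&=D-\omega(-\epsilon)+y\big(cy-Z'(-\epsilon)\big)<0 .
\end{align*}
Thus $Q$ is negative on a compact union of three segments. By \eqref{eq:alt}, the graph of $\bar a$ over $I_\mu$ lies within $o(1)$ of this union. Hence there is $\eta>0$ such that $Q(s,\bar a(s))\le-\eta$ on $I_\mu$ for small $h$.

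It remains to check that
\[
\mathcal S=\{(s,z):\ s\in I_\mu,\ -Z(-s)\le z\le Z(s)\}
\]
is invariant. Let $(s_k,z_k)\in\mathcal S$. If $s_k\ge0$, put $x=(\epsilon-s_k)/w$. Then
\[
\frac{\epsilon-s_{k+1}}{w}\ge x+\frac{x^{-p}}{p}-\theta-o(1)\ge2\mu-o(1),
\]
while $s_{k+1}\ge-O(w)$. So $s_{k+1}\in I_\mu$, and the case $s_k<0$ is symmetric.

For either sign of $s_k$, let $W_k=z_k-Z(s_k)\le0$. Since $s_{k+1}-s_k=O(w)$ and $Z'$ is uniformly continuous, \eqref{eq:scaled} and \eqref{eq:ab} give
\[
W_{k+1}\le\big(1-wZ'(s_k)\big)W_k+w\big[Q(s_k,\bar a(s_k))+o(1)\big].
\]
The right-hand side is negative for small $h$, uniformly on $\mathcal S$. The lower boundary is handled by the symmetry $(s,z,q)\mapsto(-s,-z,-q)$.

At rest, $s_0=0$ and $|z_0|\le wD/2$, so the initial state is in $\mathcal S$. The intersample deviation is at most $Dw^2/8<\mu w$.
\end{proof}

\subsection{Reaching the barrier}
Two lemmas allow perturbations to be designed through the sequence $\delta_k$. By convention, $\delta_{-1}=0$.

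\begin{lem}\label{lem:real}
Every finite sequence $\delta_0,\dots,\delta_n$ is generated by a function $d$ that vanishes on $[0,h]$ and has Lipschitz constant at most
\[
\max_k|\delta_k|+2\max_k|\delta_k-\delta_{k-1}| .
\]
\end{lem}
\begin{proof}
For $0\le k\le n$ and $0\le\tau<1$, set
\[
\dot d\big((k+1+\tau)h\big)=\delta_k+(2-3\tau)(\delta_k-\delta_{k-1}),
\]
and let $\dot d=0$ elsewhere. The quotient $(\bar d_{k+1}-\bar d_k)/h$ equals
\[
\int_0^1\Big[\tau\,\dot d\big((k+\tau)h\big)+(1-\tau)\,\dot d\big((k+1+\tau)h\big)\Big]d\tau .
\]
The two terms contribute $\delta_{k-1}/2$ and $\delta_k-\delta_{k-1}/2$.
\end{proof}

\begin{lem}\label{lem:slow}
Fix $h$, $|s^*|<\epsilon$ and $\eta>0$. Every state close enough to $(s^*,F(s^*))$ can be reached from $(0,0)$, with all samples in the inner layer, by a finite sequence satisfying
\[
|\delta_k|\le\max_{|s|\le|s^*|}|G(s)|+\eta,\qquad|\delta_k-\delta_{k-1}|\le\eta,
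\]
whose last term is within $\eta$ of $G(s^*)$.
\end{lem}
\begin{proof}
For the target $(s,\phi)$, prescribe $s_0=0$, $s_k=\frac{k-1}{n-1}s$ for $1\le k\le n$, and $s_{n+1}=s+h(\phi-F(s))$. Solving \eqref{eq:loop} gives
\begin{equation}\label{eq:flat}
\phi_k=\frac{s_{k+1}-s_k}{h}+F(s_k),\quad \delta_k=G(s_k)+\frac{\phi_{k+1}-\phi_k}{h},
\end{equation}
with $\phi_0=0$ and $\phi_n=\phi$. As $n\to\infty$ and $(s,\phi)\to(s^*,F(s^*))$, all increments of $s_k$ tend to zero. By continuity, so do the increments of $G(s_k)$ and the differences $\delta_k-G(s_k)$.
\end{proof}

\begin{lem}\label{lem:reach}
Let $D>D_0$. There are $\mu,C>0$ with the following property. For all sufficiently small $h$ and every $x\in[0,\mu]$, some admissible perturbation takes the loop from rest to a state with $s=\epsilon-wx$ and $|z|\le C$, all earlier samples being in the inner layer.
\end{lem}
\begin{proof}
At least one of the following two cases applies.

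\noindent\underline{Run-up case ($4\epsilon D>m^2$).}
Choose $D'<D$ with $4\epsilon D'>m^2$, and an integer $j_0\ge1$ with $D'(1+2/j_0)<D$. Let $M=2c/p^2$, and choose $\sigma\in(0,\epsilon/2)$ so small that
\[
\zeta:=\sqrt{2D'(2\epsilon-3\sigma)}-3\sigma M>m .
\]
By \eqref{eq:ab}, $a$ and $b$ are $o(1)$ on $|s|\le\epsilon-\sigma$. Lemma~\ref{lem:slow} therefore brings the loop to $s^*=-\epsilon+2\sigma$, $z=a(s^*)$, using only values $q_k=o(1)$. Restart the index there and, for a real delay $\tau\ge0$, apply
\[
q_k=D'\min\Big\{1,\frac{(k-\tau)_+}{j_0}\Big\}+b\big(\sat_{\epsilon-\sigma}(s_k)\big).
\]
The last term is $o(1)$, so Lemma~\ref{lem:real} shows that the whole sequence comes from an admissible perturbation. The state does not move while $k\le\tau$, and increasing $\tau$ by one delays the motion by one sample. It thus suffices to estimate the motion for $\tau\in[0,1]$.

While $|s_k|\le\epsilon-\sigma$, the term $b(s_k)$ is cancelled. For bounded $kw$ this gives
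\[
z_k=D'kw+o(1),\qquad s_k=s^*+\tfrac12D'(kw)^2+o(1).
\]
The first sample outside this interval therefore has $s_k=\epsilon-\sigma+o(1)$ and $z_k=\zeta+3\sigma M+o(1)$. After that, as long as $s_k<\epsilon-w$ and $z_k\ge m$, \eqref{eq:ab} gives
\[
s_{k+1}-s_k\ge w/2,\qquad -Mw\le z_{k+1}-z_k\le Dw .
\]
There are at most $2\sigma/w+1$ such steps, so $z_k$ stays bounded and above $\zeta$ during them. Hence, for every $\tau$, there is a first sample with $s_k\ge\epsilon-w$. It has $z_k\ge\zeta$, and $z$ is bounded up to that sample, uniformly in $\tau$ and $h$.

Let $n$ be the least index at which $s_n(\tau)\ge\epsilon-w$ for some $\tau$. The function $s_n(\tau)$ is continuous and equals $s^*$ for large $\tau$. Let $\tau^*$ be the largest $\tau$ with $s_n(\tau)\ge\epsilon-w$. Equality holds at $\tau^*$, so
\[
s_{n+1}(\tau^*)=\epsilon+w\big(z_n-m+o(1)\big)>\epsilon .
\]
For $\tau\ge\tau^*$, the samples $s_0,\dots,s_n$ lie in $I_1$. On this range $z_{n+1}$ is therefore bounded, and $s_{n+1}$ is continuous and equals $s^*$ for large $\tau$. So $s_{n+1}$ takes every value in $[\epsilon-w,\epsilon]$.

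\noindent\underline{Ramp case ($D>cm^2$).}
Choose $\zeta>m$ and $\eta>0$ such that $q^*=c\zeta^2$ satisfies $q^*+8\eta<D$. The convex map
\[
T(x)=x+x^{-p}/p-\zeta
\]
decreases on $(0,1]$ from $+\infty$ to $T(1)=m-\zeta<0$. Let $S$ be the inverse of this branch. It maps $[0,1]$ onto a compact subinterval of $(0,1)$.

For $0<x<1$ one has $x|T'(x)|=x^{-p}-x\ge1-x$. By convexity,
\begin{equation}\label{eq:expand}
xT'(x)^2\ge(1-x)|T'(x)|\ge T(x)-T(1)>T(x).
\end{equation}
The derivative of $\xi\mapsto\sqrt{S(\xi^2)}$ has modulus $\sqrt{T(x)/x}\,/|T'(x)|$, where $x=S(\xi^2)$. By \eqref{eq:expand} and compactness, this map is a contraction of $[0,1]$. Hence $S^n$ converges uniformly on $[0,1]$ to the fixed point $x_*$ of $T$. At this point $x_*^{-p}/p=\zeta$, and \eqref{eq:expand} gives $T'(x_*)<-1$.

Take a compact interval $J\subset(0,1)$, centred at $x_*$, on which $T'<-1$ and $|c\,x^{-2p}/p^2-q^*|<\eta/2$. Fix $n\ge1$ with $J_n:=S^n([x_*,1])\subset J$. Neither $J$ nor $n$ depends on $h$. Let
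\[
T_h(x)=x+a(\epsilon-wx)-\zeta .
\]
By \eqref{eq:C1}, for small $h$ one has $T_h'<-1$ on $J$ and $T_h(J)\supset J$. The inverse $T_h^{-1}:J\to J$ is then a contraction, whose fixed point $x_h$ satisfies $a(\epsilon-wx_h)=\zeta$. By \eqref{eq:ab}, also $|b(\epsilon-wx)-q^*|<\eta$ on $J$, and $|b(s)|<q^*+\eta$ for $|s|\le\epsilon-wx_h$.

For $x\in J_n$, steer the loop in three stages, written in the coordinates $(x,z)$.
\begin{enumerate}
\item Use Lemma~\ref{lem:slow}, with tolerance $\eta$ in the scaled units, to reach $(T_h^{-j}(x),\zeta)$. This is possible for large $j$, since $T_h^{-j}(x)\to x_h$.
\item Apply $q_k=b(s_k)$ for $j$ steps. This keeps $z=\zeta$ and ends at $(x,\zeta)$.
\item Apply $q_k=q^*$ for $n+1$ steps.
\end{enumerate}
Throughout, $|q_k|\le q^*+2\eta$ and $|q_k-q_{k-1}|\le3\eta$. The perturbation is therefore admissible by Lemma~\ref{lem:real}.

For $x\in J_n$ and $0\le i\le n$, the points $T^i(x)$ lie in $[S(1),1]$. By induction on $i$, the third stage thus has $z_i=\zeta+O(w)$ and $x_i=T^i(x)+o(1)$ for $i\le n+1$, uniformly in $x$. The final point $x_{n+1}$ depends continuously on $x$, and $T^{n+1}$ takes the values $x_*$ and $T(1)<0$ on $J_n$. So $x_{n+1}$ takes every value in $[0,x_*/2]$.
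\end{proof}

\subsection{Operation outside the barrier}
\noindent\emph{Proof of Proposition~\ref{prop:main}:}
Lemma~\ref{lem:inv} gives $\liminf h^2\Delta_1/w^2\ge D_0$. It remains to show that, for $D>D_0$ and small $h$, the last layer can be left.

For $\ell>0$ define
\[
P(\ell)=\epsilon\Psi_1\Big(\frac\ell\epsilon,\frac{c\ell^2}\epsilon\Big),\qquad R(\ell)=\epsilon\Psi_2\Big(\frac\ell\epsilon,\frac{c\ell^2}\epsilon\Big).
\]
These functions are analytic near zero, with leading terms $\ell$ and $c\ell^2$. They are therefore positive and strictly increasing on some interval $(0,\ell_0)$. Each equation $\epsilon-P(\ell)-jR(\ell)=\pm\epsilon_i$, with $j\ge0$ an integer and $1\le i\le N$, has at most one solution there. Fix $\ell\in(0,\ell_0)$ that solves none of these countably many equations.

Apply Lemma~\ref{lem:reach} with $x=(w/(p\ell))^{1/p}$, which tends to zero. Number the resulting sample $0$, and continue the perturbation in any admissible way. As $h\to0$,
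\[
s_0\to\epsilon,\quad h\phi_0\to0,\quad hf(s_0)\to\ell,\quad h^2g(s_0)\to c\ell^2 ,
\]
and $|h^2\delta_k|\le Dw^2\to0$. By \eqref{eq:FG} and \eqref{eq:loop}, $s_1\to\epsilon-P$ and $h\phi_1\to-R$.

If $s_k$ converges to a point of $(-\epsilon_N,\epsilon_N)$ other than the points $\pm\epsilon_i$, then $A,B\to0$, and so $hF(s_k)$ and $h^2G(s_k)$ tend to zero. By induction and the choice of $\ell$,
\[
s_{1+j}\to\epsilon-P-jR,\qquad h\phi_{1+j}\to-R,
\]
up to and including the first $j$ for which $\epsilon-P-jR<-\epsilon_N$. This $j$ does not depend on $h$. So the last layer is left for all small $h$, and $\limsup h^2\Delta_N/w^2\le D_0$. Substituting the value of $w$ gives \eqref{eq:main}. \hfill$\blacksquare$

The matching scheme keeps the response to a sample near the pole finite. That response is nevertheless large enough to carry the state over the outer poles. With the Euler scheme the response is unbounded, which gives an exact statement.

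\begin{prop}\label{prop:euler}
Let $F=f$ and $G=g$ on the inner layer, and let any causal law take over once a sample has left it. For all $h,\Delta>0$, starting at rest, exactly one of the following holds:
\begin{enumerate}
\item every admissible perturbation gives $|s_k|<\epsilon$ for all $k$;
\item the supremum of $|s_k|$ over all $k$ and all admissible perturbations is infinite.
\end{enumerate}
In particular, $\Delta_1(h)=\dots=\Delta_N(h)$.
\end{prop}
\begin{proof}
Suppose that an admissible $d$ produces a sample outside the inner layer. The perturbations $\lambda d$, $0\le\lambda\le1$, are admissible. Let $n$ be the least index at which one of them gives $|s_n|\ge\epsilon$. All earlier samples of all these trajectories are in the inner layer, so $s_n$ and $\phi_n$ are continuous in $\lambda\in[0,1]$.

Since $s_n=0$ for $\lambda=0$, there is a least $\lambda_*>0$ with $|s_n|=\epsilon$. As $\lambda\uparrow\lambda_*$, the sample $s_n$ approaches the pole from inside while $\phi_n$ stays bounded. Hence $|s_{n+1}|=|s_n+h\phi_n-hf(s_n)|\to\infty$.
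\end{proof}

\section{Optimal outer layer design}\label{sec:design}
The loss of the outer layers originates in the inner pole. This section keeps the barrier law on a \emph{core} $[-r,r]$, with $0<r<\epsilon$, and asks for the best way to act outside it.

\begin{assum}\label{as:core}
On $[-r,r]$, the function $F$ is nondecreasing and $L$-Lipschitz with $hL\le1$, and $|G|\le\bar G$ with $\bar G>0$. Moreover, $F(0)=G(0)=0$.
\end{assum}

For $F=f$ and $G=g$, this holds with $L=f'(r)$ and $\bar G=g(r)$ whenever $h\le1/f'(r)$, because $f$ is convex on $[0,\epsilon)$.

\subsection{Clipped barrier function algorithm}
Split each sample into $y_k=\sat_r(s_k)$ and the excess $e_k=s_k-y_k$, and apply
\begin{subequations}\label{eq:clip}
\begin{align}
u_k&=-F(y_k)-2e_k/h+v_k,\\
v_{k+1}&=v_k-hG(y_k)-e_k/h .
\end{align}
\end{subequations}
This is still a super-twisting law with state-dependent gains. It needs neither $\Delta$ nor a dynamic adaptation mode.

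The coefficients of $e_k$ are the deadbeat ones, which also arise in the implicit super-twisting controller of \cite{andritsch}, designed for a known rate bound. For $F=G=0$, the closed loop reduces to the Paoli--Schatzman scheme for inelastic impacts \cite{paoli}.

For $\kappa>0$ define
\begin{equation}\label{eq:Gamma}
\Gamma(\kappa)=\min_{n\ge1}\Big\{\frac{2r}{n}+\frac{(n+1)\kappa}{2}\Big\},
\end{equation}
where $n$ is an integer. The same type of trade-off governs the error of finite-difference differentiators \cite{seeber}. Taking $n=\lceil2\sqrt{r/\kappa}\,\rceil$ shows that $\Gamma(\kappa)\le2\sqrt{r\kappa}+\kappa$. Comparing a minimiser $n$ with its neighbours gives
\begin{equation}\label{eq:minimiser}
\frac{(n-1)\kappa}{2}\le\frac{2r}{n}\le\frac{(n+1)\kappa}{2}.
\end{equation}
In particular, $\Gamma(\kappa)\ge n\kappa$ and $n\le1+2\sqrt{r/\kappa}$.

\begin{prop}\label{prop:upper}
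Let Assumption~\ref{as:core} hold, and put $\kappa=h^2(\Delta+\bar G)$. For every initial state and every admissible perturbation, the law \eqref{eq:clip} gives
\begin{align}
|s_k|&\le r+\Gamma(\kappa)\le\Big(\sqrt r+h\sqrt{\Delta+\bar G}\Big)^2,\label{eq:bound}\\
|u_k+\bar d_k|&\le\big(\Gamma(\kappa)+\kappa\big)/h\label{eq:effort}
\end{align}
whenever $kh\ge2h+2\sqrt{r/(\Delta+\bar G)}$. From rest, both bounds hold for all $k\ge0$.
\end{prop}
\begin{proof}
Let $\xi_k=s_{k+1}-y_k$. From \eqref{eq:clip},
\begin{align*}
\xi_k&=h\phi_k-e_k-hF(y_k),\\
h\phi_{k+1}&=h\phi_k-e_k+h^2\big(\delta_k-G(y_k)\big).
\end{align*}
Put $H(y)=y-hF(y)$. Since $\xi_{k-1}-e_k=y_k-y_{k-1}$, it follows for $k\ge1$ that
\begin{equation}\label{eq:xi}
\xi_k=H(y_k)-H(y_{k-1})+h^2\big(\delta_{k-1}-G(y_{k-1})\big).
\end{equation}
The function $H$ is nondecreasing and $1$-Lipschitz, and $y_k=\sat_r(y_{k-1}+\xi_{k-1})$. Therefore
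\[
\xi_k\le(y_k-y_{k-1})_++\kappa,\qquad y_k-y_{k-1}\le(\xi_{k-1})_+ .
\]

Let $n$ be a minimiser in \eqref{eq:Gamma}. Suppose that $k\ge n$ and $\xi_k>\Gamma(\kappa)\ge n\kappa$. Induction on $j=1,\dots,n$ gives
\[
\xi_{k-j}\ge y_{k-j+1}-y_{k-j}\ge\xi_k-j\kappa>0 .
\]
Summing over $j$ yields $2r\ge n\xi_k-n(n+1)\kappa/2$. This says $\xi_k\le\Gamma(\kappa)$, a contradiction. The same argument with reversed signs gives $|\xi_k|\le\Gamma(\kappa)$ for $k\ge n$. Hence \eqref{eq:bound} holds for $k\ge n+1$, which includes the stated range.

Next, $h(u_k+\bar d_k)=\xi_k-e_k$. Let $k\ge n+1$. If $e_k=0$, then \eqref{eq:effort} is immediate. If $e_k>0$, then $y_k=r\ge y_{k-1}$. This gives $e_k\le\xi_{k-1}\le\Gamma(\kappa)$ and, by \eqref{eq:xi}, $\xi_k\ge-\kappa$. So \eqref{eq:effort} holds, and the case $e_k<0$ is symmetric.

A trajectory that starts at rest extends to negative times with $s=0$ and $d$ constant. For it, the bounds therefore hold from $k=0$.
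\end{proof}

\subsection{Optimality}
Say that a causal controller \emph{has core} $(F,G)$ if it applies \eqref{eq:law} at step $k$ whenever $s_0,\dots,s_k$ all lie in $[-r,r]$. Afterwards it is arbitrary. It may use further layers, dynamic adaptation, or knowledge of $\Delta$.

\begin{prop}\label{prop:lower}
Let Assumption~\ref{as:core} hold, let $\kappa>0$, and suppose that
\[
\Delta>\frac{\kappa}{h^2}+5\bar G+\frac{5L\,\Gamma(\kappa)}{h}.
\]
Then some admissible perturbation takes every controller with core $(F,G)$ from rest to a sample equal to $r+\Gamma(\kappa)$.
\end{prop}
\begin{proof}
Let $n$ be a minimiser in \eqref{eq:Gamma}, and put $\nu=2r/n-n\kappa/2$. By \eqref{eq:minimiser}, $|\nu|\le\kappa/2$. Let $\mathcal E$ be the $2$-periodic $C^1$ function equal to $t(1-|t|)$ on $[-1,1]$. Define
\[
\pi(t)=\begin{cases}-r+\nu\,\mathcal E(t),&t\le0,\\ -r+\nu t+\kappa t^2/2,&t\ge0 .\end{cases}
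\]
Then $\pi$ is $C^1$ with $|\pi''|\le\kappa$ almost everywhere, and $\pi(j)=-r$ for integers $j\le0$. For $j\ge0$, the increments $\pi(j+1)-\pi(j)=\nu+(j+\frac12)\kappa$ are nonnegative and increasing. Moreover, $\pi(n)=r$ and $\pi(n+1)=r+\Gamma(\kappa)$.

Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. For a large integer $M$, put $\pi_M(t)=\chi(t/M)\pi(t)$. Since $\pi$ and $\pi'$ are bounded for $t\le0$, one has $|\pi_M''|\le\kappa+O(1/M)$.

Prescribe $s_k=\pi_M(k-M-1)$, and let $\bar k=M+1+n$. Then $s_0=s_1=0$, $|s_k|\le r$ for $k\le\bar k$, and $s_{\bar k+1}=r+\Gamma(\kappa)$. For large $M$, all increments up to this last sample are at most $\Gamma(\kappa)$ in modulus. By \eqref{eq:flat}, this path is produced by $\phi_0=0$ and, for $k<\bar k$,
\begin{align*}
\delta_k={}&\frac{s_{k+2}-2s_{k+1}+s_k}{h^2}\\
&+\Big[\frac{F(s_{k+1})-F(s_k)}{h}+G(s_k)\Big].
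\end{align*}
The first term is generated by $\pi_M'(t/h-M-1)/h$. This function vanishes on $[0,h]$ and has Lipschitz constant at most $(\kappa+O(1/M))/h^2$. The bracket is bounded by $\bar G+L\Gamma(\kappa)/h$. By Lemma~\ref{lem:real}, it is generated by a function whose Lipschitz constant is at most five times that bound. The sum of the two functions is admissible for large $M$. Only the core law acts before $s_{\bar k+1}$ is reached.
\end{proof}

\begin{cor}\label{cor:opt}
Let Assumption~\ref{as:core} hold, and define
\[
\kappa_i=\max_{n\ge1}\frac{2}{n+1}\Big(\epsilon_i-r-\frac{2r}{n}\Big)>0 .
\]
For every $i$, the law \eqref{eq:clip} has
\[
\Delta_i(h)\ge\frac{\kappa_i}{h^2}-\bar G,
\]
while every controller with core $(F,G)$ has
\[
\Delta_i(h)\le\frac{\kappa_i}{h^2}+5\bar G+\frac{5L(\epsilon_i-r)}{h}.
\]
In particular, for fixed $r$ and the core $(f,g)$, the law \eqref{eq:clip} attains the best possible limit $h^2\Delta_i(h)\to\kappa_i$ for all layers at once.
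\end{cor}
\begin{proof}
By \eqref{eq:Gamma}, $\Gamma(\kappa)<\epsilon_i-r$ exactly when $\kappa<\kappa_i$, and $\Gamma(\kappa_i)=\epsilon_i-r$. Apply Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{proof}

\section{Numerical example}\label{sec:example}
The numbers below are evaluations of the formulas; no simulations were run. Take $\alpha=\frac12$, $p=\frac32$ and $\beta=1$, with the widths $\epsilon_1=10^{-4}$ and $\epsilon_2=10^{-1}$ used in \cite{vie25}.

\subsection{Nested barriers}
The run-up term is the smaller one in $D_0$. For both layers, \eqref{eq:main} gives
\[
\Delta_i(h)\sim\frac{25}{36}\Big(\frac32\Big)^{4/5}\epsilon_1^{1/5}h^{-6/5}\approx0.152\,h^{-6/5}.
\]
A single barrier of width $\epsilon_2$ has asymptotic capacity approximately $0.606\,h^{-6/5}$. Inserting the inner barrier thus divides the asymptotic capacity of the outer one by $(\epsilon_2/\epsilon_1)^{1/5}\approx3.98$.

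These expressions concern the regime in which $w/\epsilon_1=(1.5h/\epsilon_1)^{2/5}$ is small. They are worst-case statements, so they are compatible with the favourable simulations for particular perturbations in \cite{vie25,vie26b}.

\subsection{Clipped barrier}
Take $r=\epsilon_1/2$ and the core $(f,g)$. Then $L=6\cdot10^4$, $\bar G=2\cdot10^4$, $\kappa_1=10^{-5}$ and $\kappa_2=0.09985$. For every $h\le1/L$, Corollary~\ref{cor:opt} guarantees
\begin{align*}
\Delta_1(h)&\ge10^{-5}h^{-2}-2\cdot10^4,\\
\Delta_2(h)&\ge0.09985\,h^{-2}-2\cdot10^4 .
\end{align*}
Asymptotically, the outer layer now withstands about $10^4$ times the rate of the inner one.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conclusions}
For the discretisations of Assumption~\ref{as:psi}, the worst-case capacity of every layer of a nested barrier super-twisting controller is set, to leading order, by the innermost barrier alone. Clipping that barrier and treating the excess with deadbeat gains gives each layer its own capacity. These capacities have order $h^{-2}$, with leading constants that are optimal for the given core.

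Proposition~\ref{prop:main} is asymptotic and provides no rate of convergence. All results assume a known input gain, exact measurements and an unlimited actuator. Error terms for \eqref{eq:main}, and the optimal outer layer under an uncertain input gain or saturation, remain open.

\begin{thebibliography}{99}
\bibitem{obeid18} H. Obeid, L. Fridman, S. Laghrouche and M. Harmouche, ``Barrier function-based adaptive sliding mode control,'' \emph{Automatica}, vol.~93, pp.~540--544, 2018.
\bibitem{obeid20} H. Obeid, S. Laghrouche, L. Fridman, Y. Chitour and M. Harmouche, ``Barrier function-based adaptive super-twisting controller,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp.~4928--4933, 2020.
\bibitem{ovalle} L. Ovalle, A. Gonzalez, L. Fridman and H. Haimovich, ``Discrete implementations of sliding-mode controllers with barrier-function adaptations require a revised framework,'' arXiv:2502.15201, 2025.
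\bibitem{lanza} L. Lanza et al., ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Systems \& Control Letters}, vol.~192, 2024.
\bibitem{berger} T. Berger, H. Gernandt and P. Mitra, ``Euler time-discretization of funnel-controlled dynamics,'' arXiv:2610.27185, 2026.
\bibitem{vie25} A. T. Vi\'e, L. Fridman, R. Galeazzi and D. Papageorgiou, ``Multi-layer barrier function-based adaptive super-twisting controller,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025, pp.~7932--7938; arXiv:2511.08106.
\bibitem{vie26b} A. T. Vi\'e, M. R. Hansen, R. Galeazzi and D. Papageorgiou, ``Passive fault-tolerant antenna stabilisation for ship-to-shore communication,'' arXiv:2611.34411, 2026.
\bibitem{koch} S. Koch and M. Reichhartinger, ``Discrete-time equivalents of the super-twisting algorithm,'' \emph{Automatica}, vol.~107, pp.~190--199, 2019.
\bibitem{vie26a} A. T. Vi\'e, L. Fridman, R. Galeazzi and D. Papageorgiou, ``Multi-layer barrier adaptation of the discrete-time super-twisting algorithm,'' 2026, as cited in \cite{vie26b}.
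\bibitem{andritsch} R. Seeber and B. Andritsch, ``Proper implicit discretization of the super-twisting controller---without and with actuator saturation,'' \emph{Automatica}, vol.~173, 2025.
\bibitem{paoli} L. Paoli and M. Schatzman, ``A numerical scheme for impact problems I: The one-dimensional case,'' \emph{SIAM J. Numer. Anal.}, vol.~40, no.~2, pp.~702--733, 2002.
\bibitem{seeber} R. Seeber and H. Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' \emph{Automatica}, vol.~148, 2023.
\end{thebibliography}

\end{document}
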